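# Tight Margin Sample Complexity for Deep Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based generalization bounds for polynomial neural networks (PNNs) divide a Rademacher complexity by a margin. We ask how large this margin can be, and how many samples classification at a given margin really needs. For networks with activation $x^k$ and layers bounded in a mixed $(q,p)$-norm, $1<p<\infty$, we answer both questions up to factors depending only on $k$ and $p$. For example, with $L$ quadratic hidden layers of unit Frobenius norm, the largest margin at which $m\ge2$ points of the unit ball can be shattered is $\Theta(e^{-L}2^{-L^2/2}/\sqrt m)$. The sample complexity is therefore smaller, by a factor of order $e^{2L}2^{L^2}$, than the optimal Rademacher bound predicts. We also show that only linearly separable samples, up to the symmetry of the activation, admit a nearly maximal margin. The results cover every real $k>1$ and rectified powers.

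## 1 Introduction

The generalization of large networks is often studied through the norms of their weights [5, 6, 10]. One bounds the Rademacher complexity of a norm-constrained class and divides by the margin $\gamma$ attained on the training set. Much of this literature aims to remove the depth from the numerator.

Pan and Zhang [11] pursued this aim for PNNs, whose activation is $x^k$, under mixed $(q,p)$-norm constraints. For $p=2$ and integer $k$, the numerator is settled by a theorem of Vardi, Shamir and Srebro [13]. With all norms equal to one, the Rademacher complexity on $m$ points is at most $1/\sqrt m$ at every depth, and this is optimal. The resulting sample complexity is $O(1/\gamma^2)$.

This paper studies the denominator. **Which margins can a deep PNN attain, and what is the true sample complexity at those margins?** We determine, up to constants, the largest margin at which depth-$d$ networks shatter $m\ge2$ points (Theorem 4.8). For $p\ge2$ it has the form

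$$k^{-\frac{k}{2p}d^2+O(d)}\big/\sqrt m .$$

This gives the optimal PAC sample complexity and a uniform margin bound for the networks themselves (Corollary 4.9). For $p=2$, the sample complexity $1/\gamma^2$ is too large by a factor $k^{kd^2/2+O(d)}$. The gain comes from a loss of expressive power: any sample fitted with a margin near the largest one is essentially linearly separable (Theorem 4.10).

The reason is as follows. The output is homogeneous of degree $N=k^{d-l}$ in the $l$-th weight matrix. To avoid destroying the signal, this matrix must spend all but $O(1/N)$ of its budget on one neuron. One neuron carries the magnitude of the output, but changing its sign requires the others, whose activations are of order $N^{-k/p}$. These factors multiply over the layers. Rademacher complexity measures the magnitude, so it misses this decay.

## 2 Preliminaries

Fix a real $k>1$ and $1<p<\infty$, and let $1/p+1/q=1$. Put $\bar p=\max\{p,2\}$ and $\kappa=\min\{1,k-1\}$. The letters $c,C$, and the constants in $\asymp$, are positive, depend only on $k$ and $p$, and may change between occurrences.

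The activation $\sigma(z)$ is one of $|z|^k$ (even), $\operatorname{sgn}(z)|z|^k$ (odd) and $z_+^k$ (rectified). This includes $z^k$ for each integer $k\ge2$. Following [11], a matrix with rows $\mathbf w_j$ has norm $\|W\|_{q,p}=(\sum_j\|\mathbf w_j\|_q^p)^{1/p}$, which is the Frobenius norm when $p=2$. We order neurons so that the first row has the largest $\ell_q$ norm.

For $d\ge2$, let $\mathcal H_d$ be the class of real-valued networks

$$f(\mathbf x)=W_d\,\sigma(W_{d-1}\cdots\sigma(W_1\mathbf x)),\qquad \|W_l\|_{q,p}\le1,\quad \|\mathbf x\|_p\le1,$$

with arbitrary widths and input dimension. Write $N_l=k^{d-l}$ and $D=N_1$. The normalization loses nothing, since bounds $\|W_l\|_{q,p}\le M(l)$ and $\|\mathbf x\|_p\le B$ just rescale the outputs by $B^D\prod_lM(l)^{N_l}$. For the values $M(1)=1/(2B)$ and $M(l)=2^{k-1}$, $l\ge2$, used in [11], this factor is $1/2$.

Points $\mathbf x_1,\dots,\mathbf x_m$ are **$\gamma$-shattered** if for every $\varepsilon\in\{\pm1\}^m$ some $f\in\mathcal H_d$ has $\varepsilon_if(\mathbf x_i)\ge\gamma$ for all $i$. Let $\gamma_d(m)$ be the supremum of the $\gamma$ for which some $m$ points are $\gamma$-shattered.

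Labelled points $(\mathbf x_i,y_i)$, with $y_i=\pm1$, are **weakly $\gamma$-shattered** if for every $I\subseteq[m]$ some $f\in\mathcal H_d$ has $y_if(\mathbf x_i)\ge\gamma$ on $I$ and $y_if(\mathbf x_i)\le0$ off $I$. Shattering implies weak shattering.

Our results are stated in terms of

$$K=\max_{a,b\ge0,\ a^q+b^q\le1}ka^{k-1}b=k\Big(\frac{(k-1)^{k-1}}{k^k}\Big)^{1/q},\qquad 
\lambda(N)=\max_{\eta\ge0}K\eta^{k/p}e^{-N\eta/p}=K\Big(\frac{k}{eN}\Big)^{k/p},$$

$$\Gamma_d=\prod_{l=1}^{d-1}\lambda(N_l)=\big(Ke^{-k/p}\big)^{d-1}k^{-\frac{k}{2p}(d-1)(d-2)},\qquad
\psi(m,t)=\begin{cases}t^{1/p}m^{-1/2},&p\ge2,\\ (t/m)^{1/2}+t^{1/p}m^{-1/q},&p<2.\end{cases}$$

A **body** is a compact convex symmetric set $V\subset\mathbb R^n$. Sums of bodies are Minkowski sums, and scalar functions and products act on vectors coordinatewise. With independent uniform signs $\varepsilon_i$, put

$$R(V)=\mathbb E\sup_{v\in V}\Big|\sum_i\varepsilon_iv_i\Big|,\qquad |V|_\infty=\sup_{v\in V}\|v\|_\infty,\qquad \omega(V)=R(V)+\sqrt n\,|V|_\infty .$$

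All three are subadditive and positively homogeneous. We use the contraction principle [7, Theorem 4.12]: applying to each coordinate a 1-Lipschitz function that vanishes at $0$ at most doubles $R$ of a bounded set.

## 3 Related Works

Rademacher bounds for norm-constrained networks were obtained by peeling off layers in [10] and by covering in [5]. Golowich, Rakhlin and Shamir [6] observed that, under suitable norm constraints, some layer of a deep network is close to rank one. They deduced depth-independent bounds. A related low-rank effect holds for deep minimum-norm ReLU networks [12].

Pan and Zhang [11] adapted the argument of [6] to PNNs, using the largest row of a matrix in place of its top singular component. Their main bound is $B\prod_lM(l)/\gamma$ times $\min\{\tilde O(m^{-1/4}),O(\sqrt{d/m})\}$. We borrow their idea of isolating the largest row. Other polynomial architectures are treated in [14]. Nakhleh and Nowak [9] study deep classes corresponding to $(q,p)=(1,\infty)$, including rectified powers.

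The strongest earlier result that we know for our class is the following.

**Theorem 3.1** ([13, Theorem 5]). *Let $p=2$ and $\sigma(z)=z^k$ with $k$ an integer. On any $m$ points, $\mathbb E\sup_{f\in\mathcal H_d}\frac1m\sum_i\varepsilon_if(\mathbf x_i)\le1/\sqrt m$. This remains true if only the spectral norms are bounded by one.*

In particular $\gamma_d(m)\le1/\sqrt m$. The Rademacher bound cannot be improved beyond a constant. If all inputs equal one unit vector, networks of width one output $\pm1$, and the complexity is at least $1/\sqrt{2m}$.

We therefore work with shattering directly. A *partial concept* is a $\{0,1\}$-valued function that may be undefined at some points. The VC dimension of a class of partial concepts is the largest size of a set on which all binary patterns occur.

**Theorem 3.2.** *Consider a partial concept class of VC dimension at most $v$, where $v\ge1$.*

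1. ([1]) *Realizable PAC learning to error $\epsilon$ with confidence $1-\delta$ is possible from $O((v+\log(2/\delta))/\epsilon)$ samples.*
2. ([2], the quasipolynomial Sauer–Shelah–Perles lemma) *On any $n\ge2$ points there is a family of $n^{O(v\log n)}$ binary functions that contains an extension of every concept in the class.*

Normalized margins also matter for training, since gradient flow on homogeneous networks is biased toward maximizing them [8].

## 4 Margin Sample Complexity for Polynomial Neural Networks

We prove the lower bound, then the matching upper bound, and then draw the consequences.

### 4.1 Lower Bound on the Margin

**Theorem 4.1.** *For all $d,m\ge2$ we have $\gamma_d(m)\ge c\,\Gamma_d\,\psi(m,1/D)$. Networks of width two suffice.*

*Proof.* We first find points $\mathbf x_i$ in the unit ball, a vector $\mathbf w$ with $\|\mathbf w\|_q=1$, and numbers $0<\beta\le\alpha\le1$ such that:

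- $\alpha^D\ge c$ and $\beta\ge c\,\psi(m,1/D)$;
- $\mathbf w^\top\mathbf x_i=\alpha$ for all $i$;
- for each $\varepsilon$ there is $\mathbf v$ with $\|\mathbf v\|_q\le1$ and $\mathbf v^\top\mathbf x_i=\varepsilon_i\beta$ for all $i$.

Identify $\ell_p^{2^m}$ with $L_p$ of the uniform measure on $\{\pm1\}^m$, and let $\mathbf r_i$ be the coordinate functions.

For $p\ge2$, take $\alpha=(1+1/D)^{-1/p}$, $\mathbf x_i=\alpha(1,D^{-1/p}\mathbf r_i)$, $\mathbf w=(1,0)$ and $\mathbf v=(0,m^{-1/2}\sum_i\varepsilon_i\mathbf r_i)$. Then $\|\mathbf v\|_q\le1$ because $q\le2$, and $\beta=\alpha D^{-1/p}m^{-1/2}$.

For $p<2$, use the better of two constructions. The first is the one above, with standard basis vectors in place of the $\mathbf r_i$ and $m^{-1/q}$ in place of $m^{-1/2}$. The second has $\alpha=(1+1/D)^{-1/2}$, $\mathbf x_i=\alpha(\mathbf 1+D^{-1/2}\mathbf r_i)$, $\mathbf w=\mathbf 1$ and $\mathbf v=(qm)^{-1/2}\sum_i\varepsilon_i\mathbf r_i$. Here $\|\mathbf x_i\|_{L_p}\le\|\mathbf x_i\|_{L_2}=1$, Khintchine's inequality gives $\|\mathbf v\|_q\le1$, and $\beta=\alpha(qDm)^{-1/2}$.

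Now let $(a,b)$ attain the maximum defining $K$, and put $\pi_l^p=N_l/(N_l+k)$ and $\rho_l^p=k/(N_l+k)$. Give $W_1$ the rows $\pi_1\mathbf w$ and $\rho_1(\mathbf w+\mathbf v)/2$. For $2\le l<d$, give $W_l$ the rows $(\pi_l,0)$ and $\rho_l(a,b)$. All preactivations are nonnegative, so the three activations agree.

On input $\mathbf x_i$, layer $l$ outputs $P_l\cdot(1,\xi_l^{\varepsilon_i})$, where $P_l$ does not depend on $i$ and

$$\xi_1^\pm=\Big(\frac k{N_1}\Big)^{k/p}\Big(\frac{1\pm\beta/\alpha}2\Big)^k,\qquad \xi_l^\pm=\Big(\frac k{N_l}\Big)^{k/p}\big(a+b\,\xi_{l-1}^\pm\big)^k .$$

We have $P_{d-1}=\alpha^D\prod_{l<d}\pi_l^{N_l}\ge c\,e^{-k(d-1)/p}$. The gap $\xi_1^+-\xi_1^-$ is at least $2^{-k}(k/N_1)^{k/p}\beta$. By convexity, layer $l\ge2$ multiplies the gap by at least $K(k/N_l)^{k/p}$. Hence

$$P_{d-1}(\xi_{d-1}^+-\xi_{d-1}^-)\ge c\,\Gamma_d\,\beta .$$

Finally, $\xi_1^\pm\le1$, and $\xi_l^\pm\le1$ as long as $N_l\ge2^pk$. At most $C$ layers remain after that, so the midpoint $\bar\xi$ of $\xi_{d-1}^+$ and $\xi_{d-1}^-$ is at most $C$. The choice $W_d=(-\bar\xi,1)/(1+\bar\xi)$ gives $\varepsilon_if(\mathbf x_i)\ge c\,\Gamma_d\beta$. ∎

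### 4.2 Upper Bound on the Margin

We will write each network as a positive amplitude times a function that, up to an additive constant, has very small complexity. Losing a constant in each layer would spoil the result. We therefore keep the linear part of each layer exactly and apply contraction only to the remainder.

For a body $V$, let $TV$ be twice the closed absolutely convex hull of $\{(v-b)_+:v\in V,\ b\in[0,\infty)\}$. The operation $T$ is monotone and commutes with positive scaling. Also $V\subseteq TV$, since $v=v_+-(-v)_+$.

**Lemma 4.2.** *Let $V$ be a body.*

1. *$\omega(TV)\le6\,\omega(V)$ and $|TV|_\infty\le2|V|_\infty$.*
2. *Let $J$ be an interval containing $0$ and the coordinates of $v\in V$. If $\phi'$ is absolutely continuous on $J$, then $\phi(v)-\phi(0)-\phi'(0)v\in(\int_J|\phi''|)\,TV$.*
3. *If $v,v'\in V$ have sup norm at most $r$, then $vv'\in8r\,TV$.*

*Proof.* For (1), only $b\le|V|_\infty$ matters, so contraction gives $R(TV)\le4(R(V)+\sqrt n\,|V|_\infty)$. The bound on $|TV|_\infty$ is immediate. Part (2) follows from Taylor's formula

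$$\phi(z)-\phi(0)-\phi'(0)z=\int_{J\cap[0,\infty)}\phi''(b)(z-b)_+\,db+\int_{J\cap(-\infty,0]}\phi''(b)(-z-|b|)_+\,db .$$

For (3), apply (2) to both squares in $vv'=(\frac{v+v'}2)^2-(\frac{v-v'}2)^2$. ∎

Say that vectors $\mathbf z_0,\dots,\mathbf z_n$ are **controlled by** $V$ if $(\mathbf w^\top(\mathbf z_i-\mathbf z_0))_{i=1}^n\in V$ whenever $\|\mathbf w\|_q\le1$.

**Lemma 4.3.** *Let $\mathbf z_0,\dots,\mathbf z_n$ be controlled by $V$, with $\|\mathbf z_i\|_p\le2$ and $\|\mathbf z_i-\mathbf z_0\|_p\le r$. Let $\nu_i\in[\frac12,2]$, and suppose that $\beta=(\nu_i-\nu_0)_{i=1}^n$ lies in $V$ and $\|\beta\|_\infty\le r$. Let $\mu$ be such that, whenever $\|\mathbf w\|_q=1$,*

$$\nu_0^{-k}\sigma'(\mathbf w^\top\mathbf z_0)\,\big(\mathbf w^\top(\mathbf z_i-\mathbf z_0)\big)_{i=1}^n-k\nu_0^{-k-1}\sigma(\mathbf w^\top\mathbf z_0)\,\beta\ \in\ \mu V. \tag{1}$$

*The value $\mu=C$ is always admissible. If $\|W\|_{q,p}\le\rho$, then the vectors $\mathbf z_i^+=\sigma(W\mathbf z_i)/\nu_i^k$ satisfy $\|\mathbf z_i^+-\mathbf z_0^+\|_p\le C\rho^kr$ and are controlled by*

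$$\rho^k\big(\mu V+C_0r^\kappa\,T^2V\big),$$

*where $C_0$ depends only on $k$.*

*Proof.* We may assume $r\le4$. Fix a unit $\mathbf w$, and put $z=\mathbf w^\top\mathbf z_0$ and $\alpha=(\mathbf w^\top(\mathbf z_i-\mathbf z_0))_i$. Let $P=\sigma(z+\alpha)-\sigma(z)$ and $Q=(\nu_0+\beta)^{-k}-\nu_0^{-k}$. Both have sup norm at most $Cr$.

The integral of $|\sigma''|$ over a subinterval of $[-2,2]$ of length at most $2r$ is at most $Cr^\kappa$. Lemma 4.2(2) gives

$$P-\sigma'(z)\alpha\in Cr^\kappa\,TV,\qquad Q+k\nu_0^{-k-1}\beta\in Cr\,TV .$$

Thus $P,Q\in C\,TV$, and $PQ\in Cr\,T^2V$ by Lemma 4.2(3). The vector

$$\big(\sigma(\mathbf w^\top\mathbf z_i)\nu_i^{-k}-\sigma(z)\nu_0^{-k}\big)_i=\nu_0^{-k}P+\sigma(z)Q+PQ$$

therefore lies in $\mu V+C_0r^\kappa T^2V$ and has sup norm at most $Cr$.

Apply this to the normalized nonzero rows of $W$. By homogeneity, row $j$ contributes a factor $\|\mathbf w_j\|_q^k$. Both claims follow from $(\sum_j\|\mathbf w_j\|_q^{kp})^{1/p}\le\rho^k$ and Hölder's inequality. ∎

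For $\|W\|_{q,p}\le1$ and $\mathbf z\ne0$, define the **gain** $G(W,\mathbf z)=\|\sigma(W\mathbf z)\|_p^{1/k}/\|\mathbf z\|_p\in[0,1]$. Let $\rho(W)$ be the $(q,p)$-norm of $W$ with its first row deleted.

**Lemma 4.4.** *If $\|\mathbf z\|_p=1$ and $G(W,\mathbf z)^p=1-\eta$, then*

$$|\sigma(\mathbf w_1^\top\mathbf z)|^{p/k}\ge1-\eta-C\eta^k,\qquad \rho(W)^p\le\eta+C\eta^k .$$

*Proof.* By enlarging $C$ we may assume that $\eta$ is small. Put $\pi_j=|\sigma(\mathbf w_j^\top\mathbf z)|^{p/k}\le\|\mathbf w_j\|_q^p$ and $\pi=\max_j\pi_j$. Then $\sum_j\pi_j\le1$ and $\sum_j\pi_j^k=(1-\eta)^k$. So $\pi^{k-1}\ge(1-\eta)^k$, and $\pi\ge1-C\eta>1/2$. The maximum is therefore attained at the first row. Next,

$$\pi^k\ge(1-\eta)^k-(1-\pi)^k\ge(1-\eta)^k-C\eta^k ,$$

which gives the first claim. The second follows from $\rho(W)^p\le1-\pi$. ∎

Let $\Sigma=\{\pm1\}$ for the even and odd activations, and $\Sigma=\{1\}$ for the rectified one. For unit vectors put

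$$\tau(\mathbf x,\mathbf x')=1-\max_{s\in\Sigma}\big\|\tfrac12(\mathbf x+s\mathbf x')\big\|_p\in[0,1].$$

If $\|\mathbf w\|_q\le1$, then $\min\{|\sigma(\mathbf w^\top\mathbf x)|,|\sigma(\mathbf w^\top\mathbf x')|\}\le1-\tau(\mathbf x,\mathbf x')$.

Let $\mathbf w_1$ be the first row of $W_1$. Lemma 4.4 implies $1-|\sigma(\mathbf w_1^\top\mathbf x)|\le C(1-G(W_1,\mathbf x))$. So for a constant $c_1\in(0,\frac12]$, the function $\nu(\mathbf x)=1-c_1(1-|\sigma(\mathbf w_1^\top\mathbf x)|)$ satisfies

$$G(W_1,\mathbf x)\le\nu(\mathbf x),\qquad \min\{\nu(\mathbf x),\nu(\mathbf x')\}\le1-c_1\tau(\mathbf x,\mathbf x'). \tag{2}$$

Unit vectors $\mathbf x_0,\dots,\mathbf x_n$ form a **$t$-cap** if $\|\frac12(\mathbf x_i+\mathbf x_0)\|_p\ge1-t$ for all $i$. They are controlled by the body

$$V_0=\big\{(\mathbf w^\top(\mathbf x_i-\mathbf x_0))_{i=1}^n:\|\mathbf w\|_q\le1\big\}.$$

Put $r=|V_0|_\infty=\max_i\|\mathbf x_i-\mathbf x_0\|_p$. The next lemma is a form of uniform convexity and is proved in the Supplement.

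**Lemma 4.5.** *For a $t$-cap with $0<t\le2$, we have $r\le Ct^{1/\bar p}$ and $\omega(V_0)\le Cn\,\psi(n,t)$.*

A **factorization** of $f$ on a $t$-cap consists of $a\in\mathbb R$, $g\in\mathbb R^n$ and $A_1,\dots,A_n\in(0,1]$ such that, for all $i,j\in[n]$,

$$f(\mathbf x_i)=A_i(a+g_i),\qquad \min\{A_i,A_j\}\le\exp\big(-cD\min\{t,\tau(\mathbf x_i,\mathbf x_j)\}\big). \tag{3}$$

The following lemma is the main step.

**Lemma 4.6.** *There is $\zeta=\zeta(k,p)>0$ such that every $t$-cap with $0<t\le\zeta/\sqrt D$ admits a body $V_*$ with these properties:*

- *$\omega(V_*)\le C\omega(V_0)$;*
- *each element of $V_*$ is within $Cd\,r^{1+\kappa}$ of $V_0$ in sup norm;*
- *every $f\in\mathcal H_d$ has a factorization with $g\in C\Gamma_dV_*$.*

*Proof.* **The body.** Put $\chi=C_0r^\kappa/K$, and define

$$V_l=V_{l-1}+\chi\,T^2V_{l-1},\qquad V_*=V_{d-1}.$$

These bodies do not depend on $f$. By Lemma 4.5, $d\chi\le Cd\,D^{-\kappa/(2\bar p)}\le C$. Lemma 4.2 then gives, for $l<d$,

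$$\omega(V_l)\le(1+36\chi)^l\omega(V_0)\le C\omega(V_0),\qquad |V_l|_\infty\le(1+4\chi)^lr\le Cr .$$

Since $V_*=V_0+\chi\sum_{l=0}^{d-2}T^2V_l$, the first two properties hold.

**Tight layers.** Fix $f$. Let $\mathbf h_i^{(l)}$ be the output of hidden layer $l$ on $\mathbf x_i$, with $\mathbf h_i^{(0)}=\mathbf x_i$. Put

$$G_{l,i}=G(W_l,\mathbf h_i^{(l-1)}),\qquad \eta_l=1-\max_{0\le i\le n}G_{l,i}^p,\qquad \rho_l=\rho(W_l),\qquad \zeta_l=\zeta/\sqrt{N_l}.$$

Call layer $l$ *tight* if $\eta_l\le\zeta_l$. Let $b$ be the first hidden layer that is not tight, or $b=d$ if there is none. The induction below shows that $\mathbf h_i^{(l)}\neq0$ for $l<b$, so all gains used here are defined.

Put $\mathbf z_i^{(0)}=\mathbf x_i$. For $1\le l<b$, let $\mathbf z_i^{(l)}$ be $\mathbf h_i^{(l)}$ divided by the absolute value of its first coordinate. We claim that this is well defined and that:

1. $\mathbf z_i^{(l)}=(\pm1,\boldsymbol\xi_i^{(l)})$, with a sign independent of $i$, and $\|\boldsymbol\xi_i^{(l)}\|_p\le(4\rho_l)^k\le C\zeta_l^{k/p}$;
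2. $\|\mathbf z_i^{(l)}-\mathbf z_0^{(l)}\|_p\le r$;
3. the $\mathbf z_i^{(l)}$ are controlled by $\Lambda_lV_l$, where $\Lambda_l=\prod_{j\le l}\mu_j\rho_j^k$, with $\mu_1=C\ge K$ and $\mu_j=K(1+C\zeta_j^c)$ for $j\ge2$.

The constants in this induction do not depend on $\zeta$, which we take sufficiently small. Set $\Lambda_0=1$.

Suppose that layer $l$ is tight and that the claims hold for earlier layers. Write $\mathbf z_i=\mathbf z_i^{(l-1)}$, and let $\mathbf w_1$ be the first row of $W_l$. Since $\zeta_l$ increases with $l$,

$$1\le\|\mathbf z_i\|_p^p\le1+C\zeta_l^k\le2,\qquad r\le C\zeta_l^{1/\bar p}.$$

Lemma 4.4 gives $\rho_l^p\le C\zeta_l$, and $|\sigma(\mathbf w_1^\top\mathbf z_i)|^{1/k}\ge1-C\zeta_l$ for some $i$. The $\mathbf z_i$ are within $2r$ of each other. Hence all $\mathbf w_1^\top\mathbf z_i$ have the same sign, which is positive in the rectified case. Moreover $\nu_i=|\mathbf w_1^\top\mathbf z_i|$ satisfies $|\nu_i-1|\le C\zeta_l^c\le\frac12$. Thus $\mathbf z_i^{(l)}=\sigma(W_l\mathbf z_i)/\nu_i^k$, which proves claim 1.

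Because the signs agree, $\beta=(\nu_i-\nu_0)_i$ equals $\pm(\mathbf w_1^\top(\mathbf z_i-\mathbf z_0))_i$. We can therefore apply Lemma 4.3 to the remaining rows of $W_l$, with $V=\Lambda_{l-1}V_{l-1}$. Since $C\rho_l^k\le1$, this proves claim 2. Since $\mu_l\ge K$, it also proves claim 3 once (1) is verified with $\mu=\mu_l$.

For $l=1$ there is nothing to verify. For $l\ge2$, write a unit vector as $\mathbf w=(u,\mathbf v)$, and write $\mathbf w_1=(u_1,\mathbf v_1)$. The differences $\mathbf z_i-\mathbf z_0$ have first coordinate zero, so

$$(\mathbf w^\top(\mathbf z_i-\mathbf z_0))_i\in\|\mathbf v\|_qV,\qquad \beta\in\|\mathbf v_1\|_qV .$$

By claim 1 for layer $l-1$ and the definition of $K$,

$$|\sigma'(\mathbf w^\top\mathbf z_0)|\,\|\mathbf v\|_q\le k\big(|u|+C\zeta_l^{k/p}\big)^{k-1}\|\mathbf v\|_q\le K+C\zeta_l^c .$$

Also $|u_1|\ge\nu_0-C\zeta_l^{k/p}\ge1-C\zeta_l^c$, which forces $\|\mathbf v_1\|_q\le C\zeta_l^c$ after decreasing $c$. Together with $|\nu_0-1|\le C\zeta_l^c$, this verifies (1) and completes the induction.

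The $\zeta_l$ form a geometric sequence bounded by one, so $\prod_l(1+C\zeta_l^c)\le C$. Lemma 4.4 gives $\rho_l^k\le\eta_l^{k/p}(1+C\zeta_l^{k-1})$ for tight layers. Therefore

$$\Lambda_{b-1}\le C\prod_{l<b}K\eta_l^{k/p}. \tag{4}$$

**The remaining layers.** Let $F$ be the subnetwork formed by $W_b,\dots,W_d$. It has $s=d-b$ hidden layers and is positively homogeneous of degree $N_b=k^s$. Write $\mathbf z_i=\mathbf z_i^{(b-1)}$. If $s=0$, put $\theta=1$. Otherwise layer $b$ is not tight, and since $k>1$ and $\zeta$ is small,

$$\|\sigma(W_b\mathbf z_i)\|_p^{p/k}\le(1-\zeta_b)(1+C\zeta_b^k)\le1-\zeta_b/2=:\theta^p .$$

We now fix $\zeta$. Apply Lemma 4.3 to layer $b$ with all $\nu_i=\theta$, and to the later hidden layers with all $\nu_i=1$. The vectors produced have norm at most one, and their differences have norm at most $C^sr$. Each step therefore replaces a controlling body $\Lambda V_{l-1}$ by $C^s\Lambda V_l$. Undoing the normalization by $\theta$ gives

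$$(F(\mathbf z_i)-F(\mathbf z_0))_i\in\theta^{N_b}C^{s^2}\Lambda_{b-1}V_* . \tag{5}$$

For $s\ge1$ we have $\theta^{N_b/2}\le\exp(-ck^{s/2})$, while $\prod_{l=b}^{d-1}\lambda(N_l)\ge C^{-s^2}$. So for all $s\ge0$,

$$\theta^{N_b/2}C^{s^2}\le C\prod_{l=b}^{d-1}\lambda(N_l). \tag{6}$$

**The factorization.** If $b=1$, take $A_i=\theta^{D/2}$, $a=\theta^{-D/2}f(\mathbf x_0)$ and $g_i=\theta^{-D/2}(f(\mathbf x_i)-f(\mathbf x_0))$. Then $A_i\le e^{-cD\zeta_1}\le e^{-cDt}$, and $g\in C\Gamma_dV_*$ by (5) and (6).

If $b\ge2$, let $H_i>0$ be the absolute value of the first coordinate of $\mathbf h_i^{(b-1)}$. Then $f(\mathbf x_i)=H_i^{N_b}F(\mathbf z_i)$, and

$$H_i^{N_b}\le\|\mathbf h_i^{(b-1)}\|_p^{N_b}=\prod_{l<b}G_{l,i}^{N_l}\le G_{1,i}^{D/2}Z,\qquad Z=\exp\Big(-\frac{D\eta_1}{2p}-\sum_{2\le l<b}\frac{N_l\eta_l}p\Big).$$

Take $A_i=H_i^{N_b}/Z$, $a=ZF(\mathbf z_0)$ and $g_i=Z(F(\mathbf z_i)-F(\mathbf z_0))$. Since $A_i\le G_{1,i}^{D/2}$, the inequalities (2) give (3). By (4) and the definition of $\lambda$ as a maximum,

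$$Z\Lambda_{b-1}\le C\lambda(D/2)\prod_{2\le l<b}\lambda(N_l)\le C\prod_{l<b}\lambda(N_l).$$

With (5) and (6), this gives $g\in C\Gamma_dV_*$. ∎

**Lemma 4.7.** *For every $t$-cap with $0<t\le2$ there is a body $U$ with*

$$\omega(U)\le C\,\Gamma_d\,e^{\sqrt{Dt}}\,n\,\psi(n,t)$$

*such that every $f\in\mathcal H_d$ has a factorization with $g\in U$.*

*Proof.* If $t\le\zeta/\sqrt D$, use Lemmas 4.5 and 4.6.

Otherwise take $\nu_i=\nu(\mathbf x_i)$ from (2), and $A_i=\nu_i^D$. These amplitudes satisfy the inequality in (3). Lemma 4.2(2), applied to a translate of $|\sigma|$, shows that $(\nu_i-\nu_0)_i\in C\,TV_0$. By (2), the vectors $\sigma(W_1\mathbf x_i)/\nu_i^k$ have norm at most one.

Apply Lemma 4.3 with $r=4$, using these $\nu_i$ in the first layer and $\nu_i=1$ afterwards. Each step replaces a controlling body $V$ by $C\,T^2V$. Thus $f(\mathbf x_i)/A_i=a+g_i$ with $g\in U:=C^dT^{2d}V_0$, and $\omega(U)\le C^d\omega(V_0)$. Finally, since $D=k^{d-1}$,

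$$C^d/\Gamma_d\le e^{Cd^2}\le C\exp\big(\sqrt\zeta\,D^{1/4}\big)\le Ce^{\sqrt{Dt}} .$$

Lemma 4.5 completes the proof. ∎

**Theorem 4.8.** *For all $d,m\ge2$,*

$$\boxed{\ \gamma_d(m)\ \asymp\ \Gamma_d\,\psi(m,1/D)\ }$$

*Moreover, if $m\ge3$ labelled points are weakly $\gamma$-shattered, then $\gamma\le C\,\Gamma_d\,\psi(m,1/D)$.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, first let $m\ge3$ points be weakly $\gamma$-shattered with $\gamma>0$. By homogeneity we may take them to be unit vectors. We may also *flip* points, replacing $(\mathbf x,y)$ by $(-\mathbf x,y)$ for the even activation, or by $(-\mathbf x,-y)$ for the odd one. A flip changes neither $yf(\mathbf x)$ nor $\tau$.

Form $\lfloor m/3\rfloor$ disjoint triples greedily. Among the remaining points, take a pair maximizing $\tau$, together with any third point. Assign the triple to class $0$ if this maximum is at most $1/D$, and to class $j\ge1$ if it lies in $(2^{j-1}/D,2^j/D]$.

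Some class $j$ contains at least $2^{-j-1}\lfloor m/3\rfloor$ triples. Let $n$ be its number of points, and put $t=2^j/D\le2$. All these points were available when the first triple of the class was chosen, so all their pairwise values of $\tau$ are at most $t$. After flips they form a $t$-cap, with $\mathbf x_0$ a copy of one of them. Let $U$ be given by Lemma 4.7.

For a triple $S=(i_1,i_2,i_3)$ of this class, with the maximizing pair listed first, define

$$L_S(g)=y_{i_1}g_{i_1}+y_{i_2}g_{i_2}-(y_{i_1}+y_{i_2})g_{i_3}.$$

Adding a constant to $g$ does not change $L_S(g)$, so we may evaluate it at $(f(\mathbf x_i)/A_i)_i$.

Given signs $\varepsilon_S$, define $I$ as follows. Include $i_1$ and $i_2$ if $\varepsilon_S=1$, and exclude both otherwise. Include or exclude $i_3$ so as to force $-\varepsilon_S(y_{i_1}+y_{i_2})f(\mathbf x_{i_3})\ge0$. This is possible because the two choices force opposite weak signs on $f(\mathbf x_{i_3})$.

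For the network realizing $I$, we have $\varepsilon_SL_S(g)\ge0$ for every $S$. When $\varepsilon_S=1$, (3) gives

$$\varepsilon_SL_S(g)\ge\gamma/\min\{A_{i_1},A_{i_2}\}\ge c\,\gamma\,e^{c2^j}.$$

Average over uniform signs, and apply contraction to each of the three terms of $L_S$:

$$c\,n\,\gamma\,e^{c2^j}\le\mathbb E\sup_{g\in U}\sum_S\varepsilon_SL_S(g)\le8R(U)\le C\,\Gamma_d\,e^{2^{j/2}}n\,\psi(n,t).$$

Since $n\ge c2^{-j}m$, we have $\psi(n,t)\le C4^j\psi(m,1/D)$. The sequence $4^j\exp(2^{j/2}-c2^j)$ is bounded, which proves the claim for $m\ge3$.

If two unit vectors are $\gamma$-shattered, put $t=\max\{1/D,\tau(\mathbf x_1,\mathbf x_2)\}$. After a flip they form a $t$-cap with $\mathbf x_0=\mathbf x_1$. A network with $f(\mathbf x_1)\ge\gamma$ and $f(\mathbf x_2)\le-\gamma$ gives

$$c\,\gamma\,e^{cDt}\le g_1-g_2\le2\omega(U)\le C\,\Gamma_d\,e^{\sqrt{Dt}}\,Dt\,\psi(2,1/D),$$

and the same conclusion follows. ∎

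*Remark 4.1.* For $k=p=2$ we have $K=1$. With $L=d-1$, the theorem reads $\gamma_d(m)\asymp e^{-L}2^{-L^2/2}/\sqrt m$. For an even activation, the last paragraph of the proof needs only one positive and one negative example. So if a quadratic network fits a sample containing both labels with margin $\gamma$, the term $1/(\gamma\sqrt m)$ supplied by Theorem 3.1 exceeds one unless $m\ge c\,e^{2L}2^{L^2}$.

*Remark 4.2.* The decay depends on both the norm and the exponent. Under spectral norm constraints, identity layers shatter $m$ basis vectors with margin $1/\sqrt m$ at every depth. Thus the spectral and Frobenius classes in Theorem 3.1 have the same Rademacher complexity up to a constant, but very different sample complexities. For ReLU ($k=1$) with unit Frobenius norms, margin $2^{-d/2}/\sqrt m$ is attained by carrying the positive and negative parts of a linear function through two neurons.

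### 4.3 Consequences for Generalization

Solving $\gamma\asymp\Gamma_d\psi(m,1/D)$ for $m$ leads to

$$\Phi_d(\gamma)=\begin{cases}(\Gamma_d/\gamma)^2D^{-2/p},&p\ge2,\\ (\Gamma_d/\gamma)^2D^{-1}+(\Gamma_d/\gamma)^qD^{-q/p},&p<2.\end{cases}$$

Call a distribution *realizable at margin $\gamma$* if some $f\in\mathcal H_d$ has $yf(\mathbf x)\ge\gamma$ almost surely.

**Corollary 4.9.** *Fix $d\ge2$, $\gamma>0$ and $\epsilon,\delta\in(0,1)$.*

1. *Distributions realizable at margin $\gamma$ can be learned to error $\epsilon$ with confidence $1-\delta$ from*
$$C\,\frac{\Phi_d(\gamma)+\log(2/\delta)}{\epsilon}$$
*samples. In sufficiently high dimension this is optimal up to a constant whenever $\Phi_d(\gamma)\ge C$ and $\epsilon,\delta\le c$.*
2. *For any distribution, with probability at least $1-\delta$ over $m$ independent samples, every $f\in\mathcal H_d$ satisfies*
$$\Pr[yf(\mathbf x)\le0]\le\frac{\#\{i:y_if(\mathbf x_i)<\gamma\}}m+C\sqrt{\frac{(1+\Phi_d(\gamma))\log^2(2m)+\log(2/\delta)}m}.$$

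*Proof.* For (1), associate with $f$ the partial concept given by its sign on $\{|f|\ge\gamma\}$. By Theorem 4.8, this class has VC dimension at most $C(1+\Phi_d(\gamma))$, so Theorem 3.2(1) applies. When $\Phi_d(\gamma)\ge C$, Theorem 4.1 provides a shattered set of size $v\ge\max\{2,c\Phi_d(\gamma)\}$. Learning all labelings of $v$ points requires $\Omega((v+\log(1/\delta))/\epsilon)$ samples [3, 4].

For (2), associate with $f$ the partial concept on labelled points that equals $1$ where $yf(\mathbf x)\le0$ and $0$ where $yf(\mathbf x)\ge\gamma$. By the weak shattering bound, this class has VC dimension at most $v=C(1+\Phi_d(\gamma))$.

Draw a second sample of size $m$. Theorem 3.2(2) gives a family of $(2m)^{Cv\log(2m)}$ binary functions on the combined sample. For each $f$, some member $\phi$ satisfies

$$\mathbf 1[yf\le0]\le\phi\le\mathbf 1[yf<\gamma].$$

Let $m\alpha^2\ge2$, and suppose that the error of some $f$ exceeds its empirical margin error by $\alpha$. By Chebyshev's inequality, with conditional probability at least $1/2$ its error on the second sample exceeds that margin error by $\alpha/2$. The means of $\phi$ on the two samples then differ by at least $\alpha/2$. Random swaps between the samples, Hoeffding's inequality and a union bound show that the original event has probability at most $4(2m)^{Cv\log(2m)}e^{-m\alpha^2/8}$. Solving for $\alpha$ proves the claim. ∎

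The largest margin for two points has order $\Gamma_dD^{-1/\bar p}$. The last result describes what can be fitted with margins down to exponentially far below this value.

**Theorem 4.10.** *There is $C_*=C_*(k,p)$ with the following property. Suppose that $f\in\mathcal H_d$ has $y_if(\mathbf x_i)\ge\gamma$ on a finite sample, where*

$$\gamma\ge C_*\,d^3\,\Gamma_d\,D^{-(1+\kappa)/\bar p}.$$

*For the odd and rectified activations, there is $\mathbf v$ with $y_i\mathbf v^\top\mathbf x_i>0$ for all $i$. For the even activation, the same holds after replacing each $\mathbf x_i$ by $\operatorname{sgn}(\mathbf w_1^\top\mathbf x_i)\mathbf x_i$, where $\mathbf w_1$ is the first row of $W_1$.*

*Proof.* Normalize the points to unit length, and take $C_*\ge1$, so that $\log(1/\gamma)\le Cd^2$. By (2),

$$\gamma\le|f(\mathbf x_i)|\le G(W_1,\mathbf x_i)^D\le\nu(\mathbf x_i)^D.$$

Hence, after flips, $\mathbf w_1^\top\mathbf x_i\ge1-t$ with $t=Cd^2/D$. The points form a $t$-cap with $\mathbf x_0=\mathbf x_1$.

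We have $t\le\zeta/\sqrt D$ except for boundedly many $d$. For those $d$, a large $C_*$ makes the hypothesis impossible, since $|f|\le1$. So Lemma 4.6 applies. It gives $y_i(a+g_i)\ge\gamma$, and a vector $\mathbf u$ with $\|\mathbf u\|_q\le C\Gamma_d$ such that

$$|g_i-\mathbf u^\top(\mathbf x_i-\mathbf x_0)|\le C\,\Gamma_d\,d\,t^{(1+\kappa)/\bar p}\le\gamma/2 .$$

The last step uses $(1+\kappa)/\bar p\le1$ and a large $C_*$. With $a'=a-\mathbf u^\top\mathbf x_0$ we get $y_i(a'+\mathbf u^\top\mathbf x_i)\ge\gamma/2$.

If all labels agree, take $\mathbf v=\pm\mathbf w_1$. Otherwise $|a'|\le\|\mathbf u\|_q$, and $\mathbf v=\mathbf u+a'\mathbf w_1$ satisfies

$$|\mathbf v^\top\mathbf x_i-a'-\mathbf u^\top\mathbf x_i|\le C\Gamma_dt<\gamma/2 .$$

So $y_i\mathbf v^\top\mathbf x_i>0$. For the odd activation, undoing the flips preserves this inequality. ∎

*Remark 4.3.* Let $k,p\ge2$ and $m\le cD^{2/p}/d^6$. Then $\Phi_d(\gamma)\le m$ implies the margin condition of Theorem 4.10. Until the sample size is exponential in the depth, the bound of Corollary 4.9(2) with zero empirical margin error is therefore informative only for essentially linearly separable samples.

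## 5 Conclusion and Future Work

We determined the largest shattering margin and the margin sample complexity of norm-constrained PNNs at every depth, up to constants depending only on $k$ and $p$. Both contain a factor $\exp(-\Theta(d^2))$ that the Rademacher complexity does not detect.

These are worst-case results, and the extremal samples lie in a cap that shrinks with the depth. It remains to find the corresponding sharp bounds for a fixed input distribution, and to decide whether the logarithms in Corollary 4.9(2) can be removed.

## 6 Supplement

*Proof of Lemma 4.5.* Put $\Delta_i=\mathbf x_i-\mathbf x_0$, so that $R(V_0)=\mathbb E\|\sum_i\varepsilon_i\Delta_i\|_p$. For real $a,h$ let

$$E(a,h)=\tfrac12\big(|a|^p+|a+h|^p\big)-|a+h/2|^p .$$

The cap condition gives $\sum_jE(x_{0j},\Delta_{ij})\le1-(1-t)_+^p\le pt$ for each $i$.

Let $p\ge2$. Clarkson's inequality $E(a,h)\ge|h/2|^p$ gives $r\le Ct^{1/p}$. By Khintchine's inequality and the triangle inequality in $\ell_{p/2}$,

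$$R(V_0)\le C\Big\|\Big(\sum_i\Delta_i^2\Big)^{1/2}\Big\|_p\le C\sqrt n\,r .$$

Hence $\omega(V_0)\le C\sqrt n\,t^{1/p}=Cn\psi(n,t)$.

Let $p<2$. Taylor's formula gives $E(a,h)\ge ch^2(|a|+|h|)^{p-2}$. Write $\Delta_i=\Delta_i'+\Delta_i''$, where $\Delta_i'$ keeps the coordinates with $|\Delta_{ij}|\le|x_{0j}|$. On vectors supported in the support of $\mathbf x_0$, define the Hilbert norm

$$\|\mathbf z\|_*^2=\sum_{j:\,x_{0j}\ne0}z_j^2|x_{0j}|^{p-2}.$$

Hölder's inequality and $\|\mathbf x_0\|_p=1$ give $\|\mathbf z\|_p\le\|\mathbf z\|_*$. The bound on $E$ gives $\|\Delta_i'\|_*^2\le Ct$ and $\|\Delta_i''\|_p^p\le Ct$. Hence $r\le C(t^{1/2}+t^{1/p})\le Ct^{1/2}$. Moreover,

$$\mathbb E\Big\|\sum_i\varepsilon_i\Delta_i'\Big\|_p\le\Big(\sum_i\|\Delta_i'\|_*^2\Big)^{1/2}\le C\sqrt{nt},$$

$$\mathbb E\Big\|\sum_i\varepsilon_i\Delta_i''\Big\|_p^p\le\sum_j\Big(\sum_i|\Delta_{ij}''|^2\Big)^{p/2}\le\sum_i\|\Delta_i''\|_p^p\le Cnt .$$

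Therefore $\omega(V_0)\le C(\sqrt{nt}+(nt)^{1/p})=Cn\psi(n,t)$. ∎
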